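# Worst-case deviations of the empirical process and the size of the Cramér–von Mises test for negatively associated samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be negatively associated random variables with a common continuous distribution function $F$. We determine, on the logarithmic scale and with no condition on the covariances, the largest probability with which their empirical distribution function can deviate from $F$. The rate in Sanov's theorem is replaced by the larger of two one-sided relative entropies, and an analogous result holds for moderate deviations in $L^2$. Both rates are attained by strictly stationary sequences that depend on $n$. It follows that the Cramér–von Mises test of nominal level $\alpha$ has worst-case asymptotic size $\alpha^{\kappa+o(1)}$ as $\alpha\to0$, where $\kappa=2y_0^2/\pi^2=0.834\ldots$ and $y_0$ is the least positive root of $\tan y=-y$. For a fixed strictly stationary negatively associated sequence, the limiting rejection probability of the 5% test is always below 7.1%, and it can exceed 5.6%.

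*Key words and phrases:* Cramér–von Mises test, empirical process, large deviations, negative association, stationarity.

## 1 Introduction, definitions and assumption

Let $X_1,X_2,\dots$ have a common continuous distribution function $F$. Let $\hat F$ be the empirical distribution function of the uniform variables $U_i=F(X_i)$, $i\le n$, and put $Z_n(t)=\sqrt n(\hat F(t)-t)$. The Cramér–von Mises and Watson statistics are
$$\omega_n^2=\int_0^1Z_n^2,\qquad \bar\omega_n^2=\int_0^1\Big(Z_n-\int_0^1Z_n\Big)^2 .$$
Their tabulated critical values come from the Brownian bridge, with covariance $K(s,t)=s\wedge t-st$. For a stationary negatively associated sequence, the finite-dimensional distributions of $Z_n$ still have centered Gaussian limits (Newman [11], Lemma 8 and Theorem 17), but with covariance
$$\Gamma(s,t)=K(s,t)+\sum_{k\ge1}\big(\varphi_k(s,t)+\varphi_k(t,s)\big),\qquad \varphi_k(s,t)=\Pr(U_1\le s,U_{k+1}\le t)-st .$$
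With such tests as their motivation, Jabbari and Azarnoosh [9] estimated $\Gamma$ under a decay condition on the covariances. They also noted that $\hat F$ converges almost as fast as for independent data, with no such condition.

This raises the question of how much negative association alone says about the law of $\hat F$. One might expect independence to be the worst case. Indeed $\Gamma\le K$ pointwise, sums are dominated in the convex order by independent sums (Shao [16]), and it is positive dependence that is known to make tests of fit reject too often (Gleser and Moore [6]). We show that independence is not the worst case, and we find the worst case exactly on the logarithmic scale.

The corresponding theory for independent data is in Dembo and Zeitouni [4] and Nikitin [12]. Under stronger forms of negative dependence, nonlinear functions of binary variables satisfy the concentration inequalities of Pemantle and Peres [14], Garbe and Vondrák [5] and Adamczak and Polaczyk [1]. These do not apply under negative association and do not identify exact exponents.

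A family of random variables is *negatively associated* (NA) if increasing functions of disjoint finite subfamilies have nonpositive covariance. We use the following facts from Joag-Dev and Proschan [10]. Random permutations of a fixed list, and Gaussian vectors with nonpositive correlations, are NA. The property is preserved by independent unions and by increasing functions of disjoint subfamilies. For a nonnegative monotone function $h$,
$$E\prod_i h(U_i)\le\prod_i Eh(U_i).\tag{1}$$
In particular, Hoeffding's bound $\Pr(|Z_n(t)|>y)\le2e^{-2y^2}$ holds.

Our lower bounds are obtained under the following assumption.

**(A).** $\{U_n,n\ge1\}$ is a strictly stationary NA sequence with uniform marginals on $[0,1]$.

For an event determined by $U_1,\dots,U_n$, let $P^S$ be the supremum of its probability over all sequences satisfying (A). Let $P^N\ge P^S$ be the supremum over all NA vectors with uniform marginals.

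For a distribution function $H$ on $[0,1]$, let $I(H)=\int h\log h$ if $H$ has a density $h$, and $I(H)=\infty$ otherwise. Define
$$J(G)=\max\Big\{\inf_{H\ge G}I(H),\ \inf_{H\le G}I(H)\Big\}.$$
Let $\mathcal B$ be the set of absolutely continuous $g$ with $g(0)=g(1)=0$ and $\int g'^2\le1$, and put
$$\mathcal K=\{f \text{ Borel}: -g_2\le f\le g_1\text{ for some }g_1,g_2\in\mathcal B\}.$$
For independent data, $I$ governs large deviations and $\mathcal B$ governs moderate deviations. We prove that $J$ and $\mathcal K$ take their places, for both $P^S$ and $P^N$. The upper bounds are Chernoff arguments. The main work lies in constructing the extremal sequences and in computing the $L^2$ radius of $\mathcal K$.

Section 2 contains the construction. Sections 3 and 4 treat large and moderate deviations. Section 5 applies them to $\omega_n^2$ and $\bar\omega_n^2$, and Section 6 describes what remains open.

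## 2 Auxiliary results

Let $\gamma$ be the standard Gaussian law on $\mathbb R^n$ and $\Phi$ the standard normal distribution function. A *test function* is bounded, increasing and smooth, with bounded derivatives. We write
$$u^\circ=u-\int u\,d\gamma,\qquad \mathcal Lu=n^{-1/2}\sum_i\int\partial_iu\,d\gamma .$$

The first lemma allows negative Gaussian covariances to absorb positive dependence from another source. It rests on a standard interpolation; see Houdré et al. [8].

**Lemma 2.1.** *Let $\zeta=(\zeta_b)$ be finitely many independent random elements, each equal to a distinguished value $0$ with probability at least $1/2$. Let $Y$ be an independent centered Gaussian vector. Let $f(\zeta,y)$ and $g(\zeta,y)$ be test functions of $y_S$ and $y_T$ respectively, with bounds uniform in $\zeta$, where $S\cap T=\emptyset$. Let index sets $I_b$ and numbers $c_b\ge0$ satisfy*
$$4\sum_{b:\,i,j\in I_b}c_b\le-\mathrm{Cov}(Y_i,Y_j),\qquad i\in S,\ j\in T.\tag{2}$$
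*Write $\nabla_bf$ for $\sum_{i\in I_b}\partial f/\partial y_i$ evaluated at $\zeta_b=0$. Suppose that the covariance with respect to $\zeta_b$ alone satisfies*
$$\mathrm{Cov}_{\zeta_b}(f,g)\le c_b\,\nabla_bf\,\nabla_bg$$
*for all values of the other arguments, which may differ between $f$ and $g$. Then $\mathrm{Cov}(f(\zeta,Y),g(\zeta,Y))\le0$.*

**Proof.** Obtain $\zeta^\rho$ by independently keeping each $\zeta_b$ with probability $\rho$ and resampling it otherwise. Put $Y^\rho=\rho Y+\sqrt{1-\rho^2}\,Y^*$, with $Y^*$ an independent copy of $Y$. The derivative of $Ef(\zeta,Y)g(\zeta^\rho,Y^\rho)$ in $\rho$ is
$$\sum_bE\,\mathrm{Cov}_{\zeta_b}(f,g)+\sum_{i\in S,j\in T}\mathrm{Cov}(Y_i,Y_j)\,E[\partial_if\,\partial_jg].$$
The event $\zeta_b=\zeta_b^\rho=0$ has probability at least $1/4$ and is independent of the other variables. Hence $E[\nabla_bf\nabla_bg]\le4\sum_{i,j\in I_b}E[\partial_if\,\partial_jg]$. By (2) the derivative is nonpositive. Integrate over $\rho\in[0,1]$. ∎

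We now insert rare blocks with a prescribed law into a stationary sequence. Fix $n\ge2$, a law $\nu$ on $\mathbb R^n$, $p\in(0,1/2]$ and $\theta\in(0,1]$. Take the following objects, all independent and indexed by $\mathbb Z$:

- a mark at each integer, present with probability $1/(2n)$;
- elements $\zeta_b$, equal to a symbol $0$ with probability $1-p$ and otherwise drawn from $\nu$;
- standard normal variables $\xi_i$;
- two centered stationary Gaussian sequences $Y,Y'$, each with variance $512\theta$, covariance $-64\theta/n$ at lags $1,\dots,2n$, and covariance zero at larger lags.

The covariance matrices in the last item are strictly diagonally dominant, hence positive definite.

Call $b$ *active* if it is marked and $(b,b+n)$ contains no mark. This has probability at least $1/(4n)$. The *slots* $[b,b+n)$ of the active integers are disjoint. A slot is *filled* if $\zeta_b\ne0$. Let $W$ equal $\zeta_b$ on each filled slot and $\xi$ elsewhere, and put
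$$X=W+Y+Y',\qquad U_i=F_X(X_i),\tag{3}$$
where $F_X$ is the distribution function of $X_1$.

**Lemma 2.2.** *Suppose that, for all test functions $u,v$ on $\mathbb R^n$ depending on disjoint sets of coordinates,*
$$p\Big|\int u^\circ d\nu\Big|\le\theta\,\mathcal Lu,\qquad p\int u^\circ v^\circ d\nu\le\theta\,\mathcal Lu\,\mathcal Lv.\tag{4}$$
*Then the sequence $U$ in (3) satisfies (A).*

**Proof.** Stationarity is clear. The finite-dimensional laws of $X$ have densities, so by mollification it suffices to check negative association on test functions $f_0(X_S)$ and $g_0(X_T)$.

We first show that $W+Y$ is NA given the marks. Put $f(\zeta,y)=E_\xi f_0(W+y)$, and define $g$ likewise. Given $\zeta$ and $Y$, the vectors $W_S$ and $W_T$ are independent, so only $\mathrm{Cov}(f,g)$ has to be considered. For an active $b$, let $u$ and $v$ be $f$ and $g$ viewed as functions of the values in its slot $I_b$. At $\zeta_b=0$, $f$ and $g$ equal $\int u\,d\gamma$ and $\int v\,d\gamma$. Thus
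$$\mathrm{Cov}_{\zeta_b}(f,g)=p\int u^\circ v^\circ d\nu-p^2\int u^\circ d\nu\int v^\circ d\nu\le\frac{2\theta}n\,\nabla_bf\,\nabla_bg .$$
The slots are disjoint, so Lemma 2.1 applies.

It remains to treat $f=E[f_0(W+Y+y)\mid\text{marks}]$ and the corresponding $g$, at $y=Y'$. We apply Lemma 2.1 to the marks, with $I_b=(b-n,b+n)$.

Adding a mark at $b$ deactivates at most one earlier slot and may activate the slot of $b$. Let $f^0$ and $f^1$ be the values of $f$ without and with this mark, and $f^*$ its value with both of these slots inactive. By (4), each of $|f^0-f^*|$ and $|f^1-f^*|$ is at most $\theta n^{-1/2}\sum_{i\in I_b}\partial_if^*$. Also $\partial_if^0\ge(1-p)\partial_if^*$. Therefore $|f^1-f^0|\le4\theta n^{-1/2}\nabla_bf$, and we may take $c_b=8\theta^2/n^2$. A pair of indices lies in at most $2n$ of the sets $I_b$, so (2) holds. ∎

Fix $m\ge2$ and divide $[0,1]$ into $m$ equal cells. A real number $z$ is assigned to the cell containing $\Phi(z)$. A *type* is a vector $\tau$ of cell counts with sum $n$. Let $G_\tau$ be the polygonal distribution function with mass $\tau_j/n$ on cell $j$, and let $\nu_\tau$ be $\gamma$ conditioned on type $\tau$. Writing $\mathsf T$ for the type of an independent sample, put
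$$D_\tau=1/\min\{\Pr(G_{\mathsf T}\ge G_\tau),\ \Pr(G_{\mathsf T}\le G_\tau)\}.$$
In the rest of this section, $C$, $c$ and $c_1$ are positive constants depending only on $m$.

**Lemma 2.3.** *The law $\nu_\tau$ is NA. For bounded increasing $u,v$ depending on disjoint sets of coordinates,*
$$\Big|\int u^\circ d\nu_\tau\Big|\le\frac{D_\tau}2\|u^\circ\|_1,\qquad \int u^\circ v^\circ d\nu_\tau\le\frac{D_\tau}2\|u^\circ\|_1\|v^\circ\|_1,\tag{5}$$
*with norms in $L^1(\gamma)$. In particular, (4) holds for $\nu_\tau$ whenever $\theta\ge2npD_\tau$.*

**Proof.** One samples from $\nu_\tau$ by randomly permuting the ordered list of cell labels and choosing independent positions within the cells. This shows that $\nu_\tau$ is NA. Using the same permutation and positions for all types also shows that $\nu_\tau$ decreases stochastically as $G_\tau$ increases. Since $\gamma=E\nu_{\mathsf T}$, it follows that
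$$\int w\,d\nu_\tau\le D_\tau\int w\,d\gamma$$
for every nonnegative $w$ that is increasing or decreasing.

Apply this to $u^\circ_+$ and $u^\circ_-$, each of which has $\gamma$-integral $\|u^\circ\|_1/2$. Apply it also to the two terms on the right of $u^\circ v^\circ\le u^\circ_+v^\circ_++u^\circ_-v^\circ_-$. This gives (5). Finally, Pisier's inequality [15], $\|u^\circ\|_1\le\sqrt{\pi/2}\int|\nabla u|\,d\gamma$, gives $\|u^\circ\|_1\le2\sqrt n\,\mathcal Lu$. ∎

The factor $n$ is harmless for large deviations, but it must be removed to reach tests of fixed level.

**Lemma 2.4.** *Suppose $\max_j|\tau_j-n/m|\le x\sqrt n$, where $1\le x\le\sqrt n/(2m)$. Then (4) holds for $\nu=\nu_\tau$ whenever $\theta\ge Cx^2pD_\tau$.*

**Proof.** Let $u$ depend on a set $S$ of $k$ coordinates, and let $N_j$ count those lying above cell $j$, for $1\le j<m$. As in Lemma 2.3, $\tilde u=E_\gamma[u\mid N]$ is increasing in $N$. Replacing $u,v$ by $\tilde u,\tilde v$ does not change the left sides of (4).

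Gaussian integration by parts and monotonicity within each cell give
$$\int\partial_iu\,d\gamma=\mathrm{Cov}(u,\xi_i)\ge\mathrm{Cov}\big(u,E[\xi_i\mid\text{cell of }\xi_i]\big).$$
Hence $\mathcal Lu\ge cn^{-1/2}\mathrm{Cov}_\gamma(\tilde u,\sum_jN_j)$. By decomposition into level sets, we may work with indicators of increasing sets $A$ of count vectors. Put
$$a=\min\{\gamma(A),1-\gamma(A)\}>0,\qquad w_A=\big((k/n)\log(e/a)\big)^{1/2}.$$
We claim that
$$n^{-1/2}\mathrm{Cov}_\gamma\Big(1_A,\sum_jN_j\Big)\ge c\,a\,w_A,\tag{6}$$
$$|\nu(A)-\gamma(A)|\le Cx\,a\,w_A\quad\text{if }xw_A\le c_1.\tag{7}$$

These claims imply the lemma. By (5) and (7), $|\nu(A)-\gamma(A)|\le CD_\tau x\,a\,w_A$ in all cases. With (6), this is the first part of (4). For the second part, let $B$ be an increasing set on disjoint coordinates. If both $xw_A$ and $xw_B$ exceed $c_1$, use (5) and (6). Otherwise negative association of $\nu$ gives
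$$\int1_A^\circ1_B^\circ\,d\nu\le(\nu(A)-\gamma(A))(\nu(B)-\gamma(B)),$$
and (7) bounds one of the factors without $D_\tau$.

*Proof of (6).* By symmetry assume $\gamma(A)=a$. By Harris's inequality and Strassen's theorem there is a coupling $N\le N'$, where $N'$ has the conditional law of $N$ given $A$. The covariance in (6) equals $aE\Delta$, where $\Delta=\sum_j(N'_j-N_j)$. Clearly $E\Delta\ge\Pr(N\notin A)\ge1/2$.

Put $t=c\sqrt{k\log(e/a)}$. We may assume $t>1$. Since $a\ge m^{-k}$, we have $\delta:=40mt/k\le1$ when $c$ is small. Move each of the $k$ points independently to the top cell with probability $\delta$, obtaining counts $N''$. By Chebyshev's inequality, with probability at least $0.9$ at least $t$ points move from the bottom cell. If this happens and $\Delta\le t$, then $N''\ge N'$, so $N''\in A$.

The relative entropy of the law of $N''$ with respect to that of $N$ is at most $mk\delta^2=1600m^3c^2\log(e/a)$. On the other hand, raising a probability $a\le1/2$ to $0.7$ requires relative entropy at least an absolute constant times $\log(e/a)$. For small $c$ we therefore have $\Pr(N''\in A)\le0.7$. Thus $\Pr(\Delta\le t)\le0.8$ and $E\Delta\ge t/5$.

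*Proof of (7).* Put $k_0=\lfloor n/(2x^2)\rfloor$. For small $c_1$ we have $k\le k_0$ and $k_0\ge n/(4x^2)$. Let $r$ be the density of $k_0$ cell labels under $\nu$, relative to the uniform product law.

The probability of a list of labels with counts $\sigma$ equals its probability under sampling with replacement, multiplied by
$$\frac{\Pr(\mathrm{Mult}(n-k_0,\tau/n)=\tau-\sigma)}{\Pr(\mathrm{Mult}(n,\tau/n)=\tau)}.$$
Since $k_0\le n/2$ and $\tau_j\ge n/(2m)$, Stirling's formula bounds this ratio by $C$. Hence $\|r\|_2^2\le C(1+m^2x^2/n)^{k_0}\le C$.

Let $r_S$ be the marginal density on $k$ coordinates. By symmetry, the degree-$d$ part of its Hoeffding decomposition has squared norm at most $(k/k_0)^d\|r\|_2^2$. A function of degree $d$ on $\{1,\dots,m\}^k$ satisfies $\|\cdot\|_q\le(mq)^{d/2}\|\cdot\|_2$ for $q\ge2$ (O'Donnell [13], Chapter 10). With $q=2\log(e/a)$ and $c_1$ small,
$$\|r_S-1\|_q\le C\sum_{d\ge1}(mqk/k_0)^{d/2}\le Cxw_A .$$
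Hölder's inequality, on $A$ or on its complement, gives (7), because $a^{1-1/q}\le ea$. ∎

## 3 Large deviation rates for $\hat F$

We first identify $J$ on polygonal distribution functions.

**Lemma 3.1.** *Let $H^+$ and $H^-$ be the least concave majorant and greatest convex minorant of a polygonal distribution function $G$ with $G(0)=0$. Then $J(G)=\max\{I(H^+),I(H^-)\}$. Moreover, $D_\tau\le(n+1)^me^{nJ(G_\tau)}$.*

**Proof.** The density $h$ of $H^+$ is decreasing, and is constant between consecutive points where $H^+$ touches $G$. For $H\ge G$,
$$I(H)\ge\int\log h\,dH\ge\int\log h\,dG=I(H^+).\tag{8}$$
The minorant is treated symmetrically.

Now let $G=G_\tau$, and let $H^+$ have $l$ linear pieces, containing $m_1,\dots,m_l$ cells. An independent sample has the same counts on these pieces as $\tau$ with probability at least $(n+1)^{-l}e^{-nI(H^+)}$ ([4], Lemma 2.1.9). Condition on this event.

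Within each piece the cell counts are exchangeable, and some cyclic rotation of them has all partial sums on or above the chord. Different pieces are independent. So $G_{\mathsf T}\ge H^+\ge G_\tau$ with conditional probability at least $\prod_im_i^{-1}\ge2^{-(m-l)}$. The other side is symmetric. ∎

**Theorem 3.1.** *Fix $m\ge2$. For all large $n$ and every type $\tau$,*
$$(n+1)^{-m-15}e^{-nJ(G_\tau)}\le P^S(\text{type }\tau)\le P^N(\text{type }\tau)\le e^{-nJ(G_\tau)}.$$

**Proof.** On the event that the type is $\tau$, the equality in (8) gives $\prod_ih(U_i)=e^{nI(H^+)}$. By (1) this product has mean at most one. The same argument applies to $H^-$, which proves the upper bound.

For the lower bound use (3) with $\nu=\nu_\tau$, $\theta=n^{-12}$ and $p=\theta/(2nD_\tau)$. Lemmas 2.2 and 2.3 give (A). With probability at least $p/(4n)$, the set $\{1,\dots,n\}$ is a filled slot. Condition on this event.

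Since $\|F_X-\Phi\|_\infty$ and $E|Y_i+Y_i'|$ are $O(n^{-6})$, we have $\max_i|U_i-\Phi(W_i)|\le n^{-3}$ with probability $1-O(n^{-2})$. The probability that some $\Phi(W_i)$ is within $n^{-3}$ of a cell boundary is at most $2m/n^2$. Hence $U$ has type $\tau$ with conditional probability at least $1/2$. Its unconditional probability is at least $n^{-14}/(16D_\tau)$, and Lemma 3.1 completes the proof. ∎

This gives an analogue of Hoeffding's optimality theorem [7]. The test that rejects when $J(G_\tau)\ge r$ has size at most $(n+1)^me^{-nr}$ over all NA samples. Conversely, for large $n$, a nonrandomized test based on cell counts with size at most $e^{-nr}$ under (A) can reject only where $J(G_\tau)\ge r-(m+15)n^{-1}\log(n+1)$.

**Theorem 3.2.** *For every Borel set $\mathcal A$ of distributions on $[0,1]$, with interior and closure taken in the weak topology,*
$$-\inf_{\mathrm{int}\,\mathcal A}J\le\liminf_n\frac1n\log P^S(\hat F\in\mathcal A)\le\limsup_n\frac1n\log P^N(\hat F\in\mathcal A)\le-\inf_{\mathrm{cl}\,\mathcal A}J .$$

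**Proof.** The space is compact, the order is closed and $I$ is lower semicontinuous. So $J$ is lower semicontinuous. A sample of type $\tau$ has $\hat F$ within Lévy distance $1/m$ of $G_\tau$. Sum the upper bound of Theorem 3.1 over at most $(n+1)^m$ types, let $n\to\infty$, and then let $m\to\infty$.

For the lower bound take $G\in\mathrm{int}\,\mathcal A$ with $J(G)<\infty$, so that $G(0)=0$. Let $G_m$ be its polygonal interpolation. Interpolation preserves order and, by Jensen's inequality, does not increase $I$. Thus $J(G_m)\le J(G)$. Fix a large $m$ and choose types with $G_\tau\to G_m$. For large $n$ these types force $\hat F\in\mathcal A$, and $J(G_\tau)\to J(G_m)$ by Lemma 3.1. Now apply Theorem 3.1. ∎

## 4 Moderate deviation rates for $Z_n$

In this section $x=x_n\to\infty$, $x=o(\sqrt n)$, and $\Delta_n=Z_n/x$. No lower bound on the growth of $x$ is needed.

**Lemma 4.1.** *Fix an integer $l$ and $\eta>0$. Uniformly over NA samples with uniform marginals and over points $t_1,\dots,t_l$, the following holds outside an event of probability at most $e^{-(1/2+o(1))x^2}$: some $g\in\mathcal B$ satisfies $\Delta_n(t_j)\le g(t_j)+\eta$ for all $j$.*

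**Proof.** Fix an integer $M\ge3/\eta$. Consider the decreasing step functions $\psi$ with jumps among the $t_j$ and values in $M^{-1}\mathbb Z\cap[-M,M]$. Their number is bounded in terms of $l$ and $M$. Applying (1) to $\exp(x\psi/\sqrt n)$ gives
$$E\exp\Big(x^2\int\psi\,d\Delta_n\Big)\le\exp\Big(x^2\Big(\tfrac12\int\psi^2+o(1)\Big)\Big).$$
Outside an event of the stated probability, every such $\psi$ therefore satisfies $\int\psi\,d\Delta_n-\frac12\int\psi^2\le\frac12$.

Let $h$ be the least concave majorant of the values of $\Delta_n$ at $0,t_1,\dots,t_l,1$. Let $\phi$ be $h'$ truncated to $[-M,M]$, and let $\psi$ be $\phi$ rounded toward zero in $M^{-1}\mathbb Z$. The jumps of $\psi$ occur where $h=\Delta_n$, so $\int\psi\,d\Delta_n=\int\psi h'$. It follows that
$$\int\phi^2+2M\int|h'-\phi|\le1+M^{-2}.$$
The function $g(t)=(1+M^{-2})^{-1/2}\int_0^t(\phi-\int_0^1\phi)$ then belongs to $\mathcal B$ and is uniformly within $3/M$ of $h$. ∎

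**Theorem 4.1.** *Let $x_n\to\infty$, $x_n=o(\sqrt n)$ and $\varepsilon>0$. Then*
$$\limsup_nx_n^{-2}\log P^N\big(\mathrm{dist}_{L^2}(\Delta_n,\mathcal K)>\varepsilon\big)\le-\tfrac12,\tag{9}$$
*and, for every continuous $f\in\mathcal K$,*
$$\liminf_nx_n^{-2}\log P^S\big(\|\Delta_n-f\|_2<\varepsilon\big)\ge-\tfrac12.\tag{10}$$

**Proof.** For (9), fix a small $\eta>0$. Let $E_+$ be the event that $\{t:\Delta_n(t)>g(t)+2\eta\}$ has measure greater than $\eta$ for every $g\in\mathcal B$. Choose a finite $\eta$-net of $\mathcal B$ in the uniform norm, with $N$ elements, and choose $l$ with $N(1-\eta)^l\le1/2$.

Draw $l$ uniform points, independently of each other and of the sample. On $E_+$, the conclusion of Lemma 4.1 fails at these points with conditional probability at least $1/2$. Hence $\Pr(E_+)\le2e^{-(1/2+o(1))x^2}$. The same bound holds for the event $E_-$ defined from $-\Delta_n$. By the Hoeffding and Markov inequalities,
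$$\Pr\Big(\int(|\Delta_n|-1)_+^2>\eta\Big)=O(e^{-2x^2}).$$
Outside these three events, truncating $\Delta_n$ to $[-|g_2|,|g_1|]$ for suitable $g_1,g_2\in\mathcal B$ changes it by at most $2\eta+\sqrt{2\eta}+\sqrt\eta$ in $L^2$. This proves (9).

For (10), fix $m$ so that the polygonal interpolation $f_m$ of $f$ is uniformly within $\varepsilon/2$ of $f$. Let $\tau$ have cumulative counts $\lfloor nj/m+x\sqrt nf(j/m)\rfloor$.

For an independent sample, the values of $\Delta_n$ on this grid satisfy the moderate deviation principle with speed $x^2$. Its rate is $\frac12\int z'^2$, where $z$ is the polygon through those values ([4], Theorem 3.7.1). Since $f$ has both a majorant and a minorant in $\mathcal B$, we obtain $D_\tau\le e^{(1/2+o(1))x^2}$.

Use (3) with $\nu=\nu_\tau$, $\theta=1/x$ and $p=1/(Cx^3D_\tau)$. Lemma 2.4, applied with $2x$, and Lemma 2.2 give (A). Let $E$ be the event that a filled slot starts in $[1,1+n/x]$. Different starting points give disjoint events, so
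$$\Pr(E)\ge p/(4x)\ge e^{-(1/2+o(1))x^2}.$$

Condition on the marks and on which slots are filled. Then $W$ is an independent union of NA families, so $X$ is NA and $\mathrm{Var}\,Z_n(t)\le1/4$. Let $s$ be the proportion of $\{1,\dots,n\}$ covered by filled slots, and let $p'\le p$ be the unconditional probability that a given index is covered. At $t=F_X(z)$, the conditional mean of $\Delta_n(t)$ is
$$(s-p')\,Ef_m\big(\Phi(z-Y_1-Y_1')\big)+o(1).$$
On $E$ we have $s\ge1-1/x$. Also $p,\theta\to0$, and $F_X\to\Phi$ uniformly. The mean therefore tends to $f_m(t)$ uniformly in $t$. Hence $E[\|\Delta_n-f_m\|_2^2\mid E]\to0$, which proves (10). ∎

## 5 Tail rates for $\omega_n^2$

Let $y_0=2.02875\ldots$ be the least positive root of $\tan y=-y$, and put $\lambda^*=1/(2y_0^2)=0.12148\ldots$. For comparison, $\max_{\mathcal B}\int g^2=\pi^{-2}=0.10132\ldots$.

**Lemma 5.1.** *We have*
$$\max_{f\in\mathcal K}\int f^2=\max_{g_1,g_2\in\mathcal B}\int\max(g_1^2,g_2^2)=\lambda^*,$$
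*and some maximizer $f$ has integral zero.*

**Proof.** The maximum of $\int_0^cg^2$ over $\mathcal B$ is $c^2/y^2$, where
$$y\cot y=-\frac c{1-c},\qquad \frac\pi2<y<\pi.\tag{11}$$
The maximizer is proportional to $\sin(yt/c)$ on $[0,c]$ and is linear on $[c,1]$. Take $c=1/2$, and let $f(t)=g(t)$ on $[0,1/2)$ and $f(t)=-g(1-t)$ on $[1/2,1]$. Then $f\in\mathcal K$, $\int f=0$ and $\int f^2=\lambda^*$. It remains to bound the second maximum by $\lambda^*$.

*Step 1: structure of a maximizer.* By compactness a maximizing pair exists, and we may take $g_1,g_2\ge0$. Put $E_1=\{g_1>g_2\}$ and let $E_2$ be its complement. Both sets have positive measure, since $\lambda^*>\pi^{-2}$. Each $g_i$ maximizes $\int_{E_i}g^2$ over $\mathcal B$, so
$$-\lambda_ig_i''=1_{E_i}g_i,\qquad\int g_i'^2=1,\qquad\lambda_i=\int_{E_i}g_i^2 .$$
Thus $g_i$ is concave, continuously differentiable and positive on $(0,1)$. The set $\{g_1=g_2\}$ is null: almost everywhere on it $g_1''=g_2''$, whereas exactly one of these derivatives vanishes.

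Put $d=g_1-g_2$ and $M=\max(g_1,g_2)$. On a component $(a,b)$ of $\{d\ne0\}$ we have $-|d|''=M/\lambda_i$ for one of the indices $i$. So $d'$ is nonzero at both ends, and an interior endpoint is shared with the next component. Moreover,
$$|d'(a)|\ge|d'(b)|\frac{\min_{[a,b]}M}{\max_{[a,b]}M},\qquad|d'(b)|\le\frac{b-a}{\lambda_i}\max_{[a,b]}M .$$
Suppose consecutive endpoints formed an infinite decreasing sequence. Near its limit, $M$ is either positive and Lipschitz or, if the limit is $0$, increasing. In both cases the first inequality keeps $|d'|/M$ bounded below along the sequence, while the second makes it tend to zero. The same applies to increasing sequences. Hence $d$ has finitely many zeros, all simple.

*Step 2: there is only one interior zero.* Suppose there are at least two, and let $c<c'$ be the first two. By concavity of $g_1$, after reflecting $[0,1]$ if necessary, we may assume $M(c)\le M(c')$. Label the functions so that $g_2>g_1$ on $(0,c)$.

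Choose Lipschitz functions $a_i$, constant on each side of $[c,c']$, with
$$a_1'=\frac1{\lambda_1g_1^2},\quad a_2'=-\frac1{\lambda_2g_2^2}\quad\text{on }[c,c'],\qquad\int_{E_i}g_i^2a_i=0.$$
Put $a=a_1-a_2$ and $R=a(c')-a(c)>0$. For $h_i=g_i(1+\varepsilon a_i)$, integration by parts gives
$$\int_{E_i}h_i^2=\lambda_i\int h_i'^2-\varepsilon^2\lambda_i\int g_i^2a_i'^2,\qquad\int h_i'^2=1+O(\varepsilon^2).$$
After the $h_i$ are normalized, $\sum_i\int_{E_i}h_i^2$ falls short of the maximum by $\varepsilon^2R+o(\varepsilon^2)$.

Taking the larger of $h_1^2,h_2^2$ near a simple zero $z$ of $d$ gains $\varepsilon^2M(z)^3a(z)^2/|d'(z)|+o(\varepsilon^2)$. This is the area of the triangle between the old and new crossings. The gains at $c$ and $c'$ cannot exceed the loss, so the Cauchy–Schwarz inequality gives
$$R\le\frac{|d'(c)|}{M(c)^3}+\frac{|d'(c')|}{M(c')^3}.\tag{12}$$

We show that (12) is false. It is homogeneous, so rescale to $c=M(c)=1$. Write $c'=1+\ell$, $q=M(c')\ge1$, $w=\lambda_1^{-1/2}$ and $y=\lambda_2^{-1/2}$. On $[0,1]$ we have $g_1=t$ and $g_2=\sin(yt)/\sin y$. For $0\le s\le\ell$,
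$$g_1(1+s)=\cos ws+\frac{\sin ws}w,\qquad g_2(1+s)=1+\beta s,\qquad\beta=y\cot y .$$
Put $v=w\ell\in(0,\pi)$ and $\delta=1-\beta$. Since $q=1+\beta\ell=\cos v+w^{-1}\sin v$, we have $0\le\beta<1$ and $1-\cos v\le\delta\ell$. Direct computation gives
$$R=\frac{w\sin v+y^2\ell}q,\qquad|d'(c)|=\delta,\qquad|d'(c')|=\beta+w\sin v-\cos v .$$
So (12) says that
$$A:=q^2y^2\ell-\delta(q^3-1)+(q^2-1)w\sin v-(1-\cos v)\le0 .$$

The function $\delta(y)=1-y\cot y$ is a power series in $y^2$ with positive coefficients and no constant term. Hence $y\delta'(y)\ge2\delta$, which is equivalent to $y^2\ge\delta(2+\beta)$. Using $q-1=\beta\ell$, we get
$$q^2y^2\ell-\delta(q^3-1)\ge\delta\ell\big(2q^2-\beta(q+1)\big)\ge\delta\ell(2\delta+3\beta\ell).$$
Consequently
$$A\ge\delta\big[2\delta\ell-(1-\cos v)\big]+\beta\big[3\delta\ell^2+2v\sin v-(1-\cos v)\big].$$
The first bracket is positive. If $v\le\pi/2$, the second is nonnegative because $1-\cos v\le v\sin v$. If $v>\pi/2$, then $q\ge1$ forces $w<1$, so $\ell>1$ and $1-\cos v\le\delta\ell^2$. Thus $A>0$, a contradiction.

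*Step 3: the zero is $1/2$.* Return to the original scale. Up to labels, $E_1=(0,c)$. Let $Y(c)=y^2$, with $y$ as in (11). Computing $\int g_1'^2=1$ gives
$$2g_1(c)^{-2}=\Psi(c):=\frac{Y(c)}c+\frac1{(1-c)^2},$$
and likewise $2g_2(c)^{-2}=\Psi(1-c)$. So $\Psi(c)=\Psi(1-c)$.

Differentiating (11) gives $Y'=2Y/((1-c)^2Y+c)\ge2$. For $c<1/2$ it follows that
$$\Psi(c)-\Psi(1-c)\le\frac{1-2c}{c(1-c)}\Big[Y(c)-2c-\frac1{c(1-c)}\Big]<0,$$
because $Y(c)-2c\le y_0^2-1<4$. By symmetry $c=1/2$, and the maximum is $\lambda^*$. ∎

**Theorem 5.1.** *If $u_n\to\infty$ and $u_n=o(n)$, then for $P=P^S$ and for $P=P^N$,*
$$\lim_n\frac{\log P(\omega_n^2>u_n)}{u_n}=\lim_n\frac{\log P(\bar\omega_n^2>u_n)}{u_n}=-y_0^2 .$$
*Let $u_\alpha$ be the asymptotic level-$\alpha$ critical value of $\omega_n^2$ for independent data. As $\alpha\to0$, both $\liminf_nP^S(\omega_n^2>u_\alpha)$ and $\limsup_nP^N(\omega_n^2>u_\alpha)$ equal*
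$$\alpha^{\kappa+o(1)},\qquad\kappa=2y_0^2/\pi^2=0.834\ldots$$
*For Watson's test the corresponding exponent is $\kappa/4=0.208\ldots$*

**Proof.** We have $\bar\omega_n^2\le\omega_n^2$. For the upper bound, use (9) and Lemma 5.1 with $x_n=\sqrt{u_n}/(\sqrt{\lambda^*}+\varepsilon)$.

For the lower bound, multiply the maximizer constructed in Lemma 5.1 by a continuous cutoff vanishing at $1/2$. This gives a continuous $f\in\mathcal K$ with $\|f-\int f\|_2>\sqrt{\lambda^*}-\varepsilon$. Use (10) with $x_n=\sqrt{u_n}/(\sqrt{\lambda^*}-2\varepsilon)$. Letting $\varepsilon\to0$ gives the exponent $1/(2\lambda^*)=y_0^2$.

Since $u_n$ may tend to infinity arbitrarily slowly, a diagonal argument gives the same exponent when first $n\to\infty$ and then $u\to\infty$. For independent data, the largest eigenvalues in the two limit laws are $\pi^{-2}$ and $(2\pi)^{-2}$. The critical values are therefore asymptotic to $2\pi^{-2}\log(1/\alpha)$ and $(2\pi^2)^{-1}\log(1/\alpha)$. ∎

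We now turn to a single fixed sequence and the usual levels. Below, $\chi_j^2$ denotes independent chi-square variables with one degree of freedom. The next argument follows the method of Bock et al. [3] and Székely and Bakirov [17].

**Lemma 5.2.** *Let $u\ge0.41$ and let $Q=\sum_j\lambda_j\chi_j^2$ be a finite sum. Within the region $0\le\lambda_j\le\lambda^*$, $\sum_j\lambda_j\le1/6$, moving weight from a smaller $\lambda_j$ to a larger $\lambda_i$ does not decrease $\Pr(Q>u)$.*

**Proof.** Laplace transforms give
$$(\partial_{\lambda_i}-\partial_{\lambda_j})\Pr(Q>u)=-2(\lambda_i-\lambda_j)\phi'(u),$$
where $\phi$ is the density of $Q$ plus two independent exponential variables with means $2\lambda_i$ and $2\lambda_j$. This is a sum of gamma variables, with shapes $a_l$ and scales $s_l\le2\lambda^*$ satisfying $\sum_l a_ls_l\le1/2$. It is self-decomposable, hence unimodal (Yamazato [18]).

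Laplace transforms also give $z\phi(z)=\int_0^z\phi(z-y)\sum_la_le^{-y/s_l}dy$. A mode $z$ therefore satisfies $z\le\frac12(1-e^{-z/(2\lambda^*)})$, which forces $z<0.41$. Thus $\phi'(u)\le0$. ∎

**Theorem 5.2.** *(i) Under (A), $\omega_n^2$ converges in distribution to $Q=c+\sum_j\lambda_j\chi_j^2$, where $c\ge0$, $0\le\lambda_j\le\lambda^*$ and $c+\sum_j\lambda_j\le1/6$. For $u\ge0.41$,*
$$\lim_n\Pr(\omega_n^2>u)\le\frac1\pi\int_0^\pi\exp\Big(-\frac u{1/6+(2\lambda^*-1/6)\cos\vartheta}\Big)d\vartheta.\tag{13}$$
*(ii) Some sequence satisfying (A) has $\lim_n\Pr(\omega_n^2>0.46136)>0.056$.*

The classical 5% and 1% points are $0.46136$ and $0.74346$ (Anderson and Darling [2]). At these points the right side of (13) is $0.0702\ldots$ and $0.0177\ldots$. At $u=0.53$ it is below $0.05$.

**Proof.** (i) The covariance $\Gamma_n$ of $Z_n$ is at most $K$ and converges pointwise and boundedly to $\Gamma$. Let $\lambda_j\ge0$ be the eigenvalues of $\Gamma$ on $L^2$. By Fatou's lemma, $\sum_j\lambda_j\le\int\Gamma(t,t)\,dt\le1/6$. Let $c$ be the difference between the first two quantities.

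Finite-dimensional convergence, Hoeffding's bound and dominated convergence show that every moment of $\omega_n^2$ converges. By Wick's formula the limiting cumulants are $\int\Gamma(t,t)\,dt$ and, for $k\ge2$, $2^{k-1}(k-1)!\sum_j\lambda_j^k$. These are the cumulants of $Q$, whose law is determined by its moments.

For $h\in L^2$ we have $\langle h_\pm,\Gamma h_\pm\rangle\le\langle h_\pm,Kh_\pm\rangle=\max_{\mathcal B}\langle h_\pm,g\rangle^2$. Hence, for suitable $g_1,g_2\in\mathcal B$, Lemma 5.1 gives
$$\langle h,\Gamma h\rangle^{1/2}\le\langle h_+,g_1\rangle+\langle h_-,g_2\rangle\le\sqrt{\lambda^*}\,\|h\|_2 .$$
So $\lambda_j\le\lambda^*$.

Approximate $Q$ by finite sums, representing $c$ by many small weights, and add weights until the total is $1/6$. Lemma 5.2 bounds the tail by that of $\lambda^*\chi_1^2+(1/6-\lambda^*)\chi_2^2$. In polar coordinates, this is (13).

(ii) For an integer $M$ put $c_k=(1-|k|/M)_+/M$. Its Fourier series takes values in $[0,1]$. So there are independent centered stationary Gaussian sequences $\eta$ and $\xi$ with covariances $c_k$ and $1_{k=0}-c_k$. Each of $G^\pm=\xi\pm\eta$ is an independent standard normal sequence, and $\mathrm{Cov}(G_0^+,G_k^-)=-2c_k$ for $k\ne0$. With further independent standard normals $N_i$, put
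$$X_i=\max(G_i^+,0)+\min(G_i^-,0)+M^{-2}N_i,\qquad U_i=F_X(X_i).$$
Each $X_i$ is an increasing function of Gaussian variables whose covariances across different indices are nonpositive. So (A) holds, by Lemma 2.1 with no $\zeta$.

For $z$ bounded away from zero, $1(X_i\le z)$ differs from $1(G_i^{\pm}\le z)$, with the sign of $z$, with probability $O(M^{-2})$. The differences are $M$-dependent, so their long-run variance tends to zero as $M\to\infty$.

Put $V=\Phi'\circ\Phi^{-1}$. For $s,t$ on the same side of $1/2$, we obtain $\Gamma(s,t)\to K(s,t)$. For opposite sides, expanding the Gaussian covariances to first order and using $\sum_kc_k=1$ gives $\Gamma(s,t)\to K(s,t)-2V(s)V(t)$.

Thus $EQ\to1/6$. The Rayleigh quotient of $h(t)=V(t)\,\mathrm{sign}(1/2-t)$ tends to $\|V\|_2^2+\langle h,Kh\rangle/\|V\|_2^2$. Here $\|V\|_2^2=1/(2\pi\sqrt3)$, and
$$4\pi\langle h,Kh\rangle=\mathrm{Var}\,\Phi(-\sqrt2|N_1|)=\frac{\arcsin(2/3)}{2\pi}-\frac14+b-b^2,\qquad b=\frac{\arctan2^{-1/2}}\pi .$$
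The limit is $0.1123\ldots$, so $\max_j\lambda_j>0.112$ for large $M$. Spreading the remaining weight by Lemma 5.2 gives
$$\Pr(Q>u)\ge\Pr\big(0.112\chi_1^2+EQ-0.112>u\big).$$
At $u=0.46136$ the right side tends to a limit greater than $0.0566$. ∎

## 6 Concluding Remarks

Negative association controls upward and downward deviations of $\hat F$ separately. Theorems 3.2 and 4.1 show that, on the logarithmic scale, it controls nothing more, even under stationarity. A sample may deviate upward in one region and downward in another at the cost of only the more expensive of the two deviations. For $\omega_n^2$, the worst shape is antisymmetric, with a single jump at the median.

In practice, rejecting when $\omega_n^2>0.53$ gives asymptotic level at most 5% for each sequence satisfying (A). This needs neither an estimate of $\Gamma$ nor a covariance condition. The guarantee holds for each fixed sequence, and we do not claim that it is uniform over (A).

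We have not found the exact supremum, over fixed sequences, of the limiting level of the classical 5% test. We have shown only that it lies between 5.6% and 7.1%. The extremal sequences of Theorem 5.1 depend on $n$, and we do not know whether the largest eigenvalue of $\Gamma$ can approach $\lambda^*$. The Kolmogorov–Smirnov and Anderson–Darling statistics are not continuous on $L^2$, so Theorem 4.1 does not cover them.
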